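# Compensation of input delay for linear systems with arbitrarily coarse zooming quantizers, and the sampling rate it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a switched predictor-feedback law that globally stabilizes any known, stabilizable linear system with a known input delay, using sampled and quantized measurements of the plant state only. The zooming quantizer may be unknown and discontinuous. Its error bound $\Delta$ and range $M$ need only satisfy $\Delta<M$, whereas the theorem of Koudohode and Bekiaris-Liberis requires $\Delta/M$ to be exponentially small in the delay. Let $\sigma>0$ be a decay rate for which $(A+\sigma I,B)$ is stabilizable, and let $\alpha$ be the spectral abscissa of $A$. If the controller chooses the sampling times, every positive average sampling rate above $(\alpha+\sigma)/\ln(M/\Delta)$ suffices, for every delay. For $M\ge3\Delta$, no rate below this threshold gives that decay uniformly over the quantizer class. For periodic sampling we determine the least rate $f$, in the sense of finding $1+f$ up to constant factors, when $M\ge3\Delta$, the dead zone is at most $\Delta/2$, and no eigenvalue of $A$ has real part $-\sigma$. For unstable plants this rate grows exponentially with the delay.

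## 1 Introduction

Predictor feedback stabilizes linear systems with input delays of any length [2,13], and it can be implemented with sampled measurements [9]. Quantization is harder to accommodate, because the predictor amplifies each measurement error by the open-loop growth over the delay. This suggests that long delays call for fine quantizers. It is therefore of interest to know what a long delay really demands of the sensor.

Quantizers with an adjustable zoom were developed for delay-free systems in [4,14]. Delays are admitted in [7,16,17] under small-gain or matrix-inequality conditions, and hyperbolic PDEs are treated in [3]. The closest result is Theorem 1 of Koudohode and Bekiaris-Liberis [11], whose approach is carried over to globally Lipschitz systems in [12]. It allows any delay $D$ and uses continuous measurements of the plant and actuator states through locally Lipschitz quantizers. Its hypothesis on the error $\Delta$ and range $M$ implies

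$$\frac{\Delta}{M}<\min\Big\{\frac14,\ \frac{e^{-(3+|A|)D}}{|K|}\Big\},\tag{1}$$

where $K$ is the nominal gain. (In the notation of [11], $M_2\le1\le M_1$, $M_0\ge e^D$, $1+\lambda>e^D$, and $M_3\ge|K|e^{|A|D}$.) Much weaker requirements are known when the encoder can be designed, and in particular when the center of the quantizer can be moved [6,8,15,20,21]. That freedom is absent in [11] and here.

In this paper we remove the hypothesis on $\Delta/M$. We also dispense with the regularity of the quantizer, continuous measurement, and measurement of the actuator state. The design adds to the predictor a probing input, scheduled at least one delay in advance, which moves each possible value of the state close to the origin in turn. There the zoom gives an accurate reading. Using the input to extract information from a quantizer is an idea of Delchamps [5], and controlled offsets are used for estimation in [18]. In our design the choice of a sampling time selects one of the scheduled offsets. This choice suffers no delay, so the moving-center recursion of [8,15,20] can be run on a quantizer with a fixed center.

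We prove global asymptotic stability, with exponential decay in the supremum norm of the actuator state, and we find the sampling rate that this requires.

- With self-triggered sampling, a rate independent of the delay suffices. The threshold is exact when $M\ge3\Delta$ (Theorem 1).
- With periodic sampling, we give upper and lower bounds that match up to constants, under the conditions listed in the abstract. For unstable plants they are exponential in the delay (Theorem 2).

The lower bounds apply to all deterministic causal controllers that, as in [11], must work for every quantizer with the given parameters. The periodic problem is related to search with delayed answers [1]. A different gap between time and event triggering appears in [10], where the sensor encodes information in the transmission times. Our sampling times are computed by the controller and tell it nothing new.

Section 2 describes the system, the quantizers, and the control law. Sections 3 and 4 treat self-triggered and periodic sampling. Section 5 gives an example, and Section 6 concludes.

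*Notation:* We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $\|u\|_\infty=\sup_{x\in[0,D]}|u(x)|$. Also $s_+=\max\{s,0\}$. The nearest-point projection onto a closed convex set $S$ is $\pi_S$; it does not increase distances. An $\eta$-net of a set $S$ is a set that contains a point within distance $\eta$ of each point of $S$. The distance to the empty set is $+\infty$.

## 2 Problem Formulation and Control Design

### 2.1 Linear Systems With Input Delay

The plant is

$$\dot X(t)=AX(t)+BU(t-D),\tag{2}$$

with $X\in\mathbb R^n$, $U\in\mathbb R^m$, and $D>0$. In terms of the actuator state $u(x,t)=U(t+x-D)$, $x\in[0,D]$, it reads

$$\dot X(t)=AX(t)+Bu(0,t),\qquad u_t=u_x,\qquad u(D,t)=U(t).\tag{3}$$

The initial data are $X_0\in\mathbb R^n$ and a bounded measurable function $u_0$. The transport equation is solved along characteristics.

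Throughout, $\sigma>0$ is a desired decay rate, $F=A+\sigma I$, and **the pair $(F,B)$ is assumed stabilizable**. This holds for all small $\sigma$ if $(A,B)$ is stabilizable, and for all $\sigma$ if $(A,B)$ is controllable.

Let $\alpha$ be the largest real part of an eigenvalue of $A$. Let $E\subset\mathbb R^n$ be the spectral subspace of the eigenvalues with real part at least $-\sigma$. Let $d=\dim E$, and let $P$ be the spectral projection onto $E$. Then $E$ lies in the reachable subspace, and

$$|e^{Ft}(I-P)|\to0\quad\text{as }t\to\infty.\tag{4}$$

For every $\theta>0$ there is a left-continuous step function $\Gamma_\theta$ on $(0,\theta]$, whose values are linear maps $E\to\mathbb R^m$, such that

$$\int_0^\theta e^{A(\theta-s)}B\,\Gamma_\theta(s)v\,ds=v,\qquad v\in E.\tag{5}$$

Indeed, the states reached from zero at time $\theta$ by step inputs form a dense subspace of the reachable subspace, hence all of it. One chooses such inputs for a basis of $E$ and extends linearly.

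### 2.2 Properties of the Quantizer

Fix $0<\hat M\le\Delta<M$ and put $\rho=\Delta/M$. Following [11,14], let $\mathcal Q$ be the class of maps $q:\mathbb R^n\to\mathbb R^n$ with these properties.

**P1:** $|q(x)-x|\le\Delta$ whenever $|x|\le M$.

**P2:** $|q(x)|>M-\Delta$ whenever $|x|>M$.

**P3:** $q(x)=0$ whenever $|x|\le\hat M$.

No regularity is assumed. In [11] these properties are imposed on a pair $(q_1(X),q_2(u))$ in the norm $|X|+\|u\|_\infty$. Taking $u=0$ shows that $q_1\in\mathcal Q$. Taking $|X|=\|u\|_\infty=\min\{\hat M,M/2\}$ shows that the parameters in [11] always satisfy $2\hat M\le\Delta$.

The only measurements are the samples

$$y_k=\mu_k\,q\big(X(t_k)/\mu_k\big),\qquad 0\le t_0<t_1<\cdots,\tag{6}$$

where $\mu_k>0$ is the zoom. Properties P1–P3 give

$$|y_k|\le(M-\Delta)\mu_k\ \Rightarrow\ |y_k-X(t_k)|\le\Delta\mu_k,\qquad y_k\ne0\ \Rightarrow\ |X(t_k)|>\hat M\mu_k.\tag{7}$$

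A *controller* is a deterministic rule that selects $(t_k,\mu_k)$ from $y_0,\dots,y_{k-1}$, and selects $U(t)$, $t>0$, from the samples taken up to time $t$. The input must be measurable and locally bounded. The rule may depend on $A,B,D,M,\Delta,\hat M$, but not on $q$ or the initial data.

A controller has *rate* $f>0$ if there is a constant $b$ such that, whatever the samples, it takes at most $ft+b$ of them in each interval $[0,t]$. It is *periodic with rate $f$* if every $t_k$ is a multiple of $1/f$.

For the lower bounds we ask only for the following weak form of uniform decay:

$$\sup\big\{e^{\sigma t}|X(t)|:\ t\ge0,\ |X_0|\le1,\ u_0=0,\ q\in\mathcal Q\text{ locally Lipschitz}\big\}<\infty.\tag{8}$$

Since $u_0=0$ in (8), the controller knows the actuator state exactly. Measuring that state would therefore not affect the lower bounds.

### 2.3 Predictor-Feedback Law With Probing

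Fix $f>0$, $\mu_0>0$, and $\varepsilon\in(0,1)$. Put $h=1/f$, $g=e^{|A|h}$, and $G=g\,(ge^{\sigma h})^{1/\varepsilon}$.

**First phase.** As in [4,14], the size of the state is found in open loop. Set $U=0$ and sample at $t_k=h\lceil D/h\rceil+kh$ with

$$\mu_k=\begin{cases}G^{-k}\mu_0,&\text{if }y_0=0,\\ G^{k}\mu_0,&\text{if }y_0\neq0.\end{cases}\tag{9}$$

Let $k_*$ be the first $k\ge1$ for which exactly one of $y_{k-1},y_k$ is zero. The phase ends there, with

$$T_0=t_{k_*},\qquad Z_0=0,\qquad R_0=g\Delta\max\{\mu_{k_*-1},\mu_{k_*}\}.\tag{10}$$

If there is no such $k$, then $T_0=\infty$.

**Second phase.** The design data are probe points $v_1,\dots,v_N\in E$, a slot length $\theta>0$, and a cycle length $T\ge D+N\theta$. With $\Omega=e^{-\sigma T}$, define for $j\ge0$ and $0\le i\le N$

$$T_j=T_0+jT,\quad R_j=\Omega^jR_0,\quad \tau_{j,i}=T_{j+1}-(N-i)\theta,\quad \Phi_i=e^{A(N-i)\theta}.\tag{11}$$

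At time $T_j$ the controller holds an estimate $Z_j\in E$ of $X(T_j)$. It sets $c_{j,0}=-e^{AT}Z_j$ and $c_{j,i}=R_jv_i$ for $1\le i\le N$. The input is given by

$$U(t-D)=\Gamma_\theta(t-\tau_{j,i-1})\,\Phi_i^{-1}(c_{j,i-1}-c_{j,i}),\qquad t\in(\tau_{j,i-1},\tau_{j,i}],\quad 1\le i\le N,\tag{12}$$

and $U=0$ at all other positive times. This law is causal because $\tau_{j,0}-D\ge T_j$. The term $c_{j,0}$ cancels the predicted state, and the other terms probe.

The quantity to be measured is the normalized prediction error

$$Y_j=e^{AT}\big(X(T_j)-Z_j\big)/R_j.\tag{13}$$

From samples at some of the times $\tau_{j,1},\dots,\tau_{j,N}$, a *sampling rule* produces an estimate $\hat Y_j\in E$. The controller then sets

$$Z_{j+1}=R_j(\hat Y_j-v_N).\tag{14}$$

With $\mathcal K=e^{AT}\mathbb B$, the property needed of the rule is

$$Y_j\in\mathcal K\ \Rightarrow\ |Y_j-\hat Y_j|\le\Omega.\tag{15}$$

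**Self-triggered sampling rule.** Suppose that

$$f\ln(M/\Delta)>\alpha+\sigma.\tag{16}$$

Choose $\vartheta>0$ so small that $a=e^{|A|\vartheta}$ and $\bar\rho=a^2\rho$ satisfy $\bar\rho<1$ and $f\ln(1/\bar\rho)>\alpha+\sigma$. Choose $T\ge\max\{D+\vartheta,h\}$ so large that, with $J=\lfloor fT\rfloor$ and $\eta=(1-\bar\rho)\Omega/2$,

$$\bar\rho^{\,J}|e^{AT}|\le\Omega/2,\qquad |e^{AT}(I-P)|\le\eta/2.\tag{17}$$

This is possible by (4) and because $T^{-1}\ln|e^{AT}|\to\alpha$.

Let $\mathcal V\subset E$ be a finite $\eta/2$-net of $P\mathcal K$. By (17) it is an $\eta$-net of $\mathcal K$. The list $v_1,\dots,v_N$ consists of $J$ consecutive copies of $\mathcal V$, and $\theta=\vartheta/N$.

Each cycle starts with $z_0=0$ and $\delta_0=|e^{AT}|$. For $l=1,\dots,J$, let $i$ be the index in the $l$-th copy for which $v_i$ is nearest to $z_{l-1}$. Take one sample $y$ at time $\tau_{j,i}$ with zoom $\mu$, where

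$$\mu=\frac{aR_j(\delta_{l-1}+\eta)}{M},\qquad z_l=\pi_{\mathcal K}\Big(v_i+\frac{\Phi_iy}{R_j}\Big),\qquad \delta_l=\bar\rho\,(\delta_{l-1}+\eta).\tag{18}$$

Finally, $\hat Y_j$ is the point of $\mathcal V$ nearest to $z_J$. Ties are broken by the order of the list. Each sampling time is known once the preceding sample has been taken.

## 3 Stability Under Self-Triggered Sampling

**Theorem 1.** *Let $(A+\sigma I,B)$ be stabilizable, and let $D>0$ and $0<\hat M\le\Delta<M$ be arbitrary.*

*(i) Let $f>0$ satisfy (16) and let $\varepsilon\in(0,1)$. The controller of Section 2.3 has rate $f$. There is $\gamma>0$ such that, for every $q\in\mathcal Q$ and all initial data, the closed-loop system has a unique solution, with $X$ locally absolutely continuous and $U$ piecewise constant on $(0,\infty)$, and*

$$|X(t)|+\|u(t)\|_\infty\le\gamma\max\{r^{1-\varepsilon},r^{1+\varepsilon}\}\,e^{-\sigma t},\qquad t\ge0,\tag{19}$$

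*where $r=|X_0|+\|u_0\|_\infty$.*

*(ii) If $M\ge3\Delta$ and $f\ln(M/\Delta)<\alpha+\sigma$, then no controller of rate $f$ satisfies (8).*

By (1), the condition $M\ge3\Delta$ holds for all parameters admitted in [11, Theorem 1]. The estimate stated there has a factor $r^p$ with $p>2$, which (19) lowers to $r^{1+\varepsilon}$ for large $r$. For small $r$ no exponent above one is possible, as $t=0$ shows, so the two estimates can be compared only for $r$ bounded away from zero.

Part (i) follows from Lemmas 1–3, which treat the first phase, the cycles, and the sampling rule. Part (ii) follows from Lemmas 4 and 5. We write $\psi(r)=\max\{r^{1-\varepsilon},r^{1+\varepsilon}\}$. In this section $C$ denotes constants independent of $q$, the initial data, $t$, and $j$.

**Lemma 1.** *During the first phase, $|X(t)|\le C\psi(r)e^{-\sigma t}$. If $T_0<\infty$, then*

$$|X(T_0)|\le R_0\le C\psi(r)e^{-\sigma T_0}.\tag{20}$$

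*Proof.* On $[0,t_0]$, variation of constants gives $|X(t)|\le Cr\le C\psi(r)$. Since $t_0\ge D$, we have $\dot X=AX$ for the rest of the phase. Put $x=|X(t_0)|$. If $x=0$, the state stays at zero, all samples vanish, and $T_0=\infty$.

Let $x>0$. Then $g^{-k}x\le|X(t_k)|\le g^kx$ during the phase. For $k<k_*$, the sample $y_k$ vanishes if and only if $y_0$ does. By (7) and (9), for such $k$,

$$(G/g)^k\le\frac{\Delta\mu_0}{x}\ \text{ if }y_0=0,\qquad (G/g)^k\le\frac{x}{\hat M\mu_0}\ \text{ if }y_0\ne0.$$

Since $G/g=(ge^{\sigma h})^{1/\varepsilon}>1$, the index $k_*$ is finite and $(ge^{\sigma h})^{k_*}\le C\max\{x,1/x\}^\varepsilon$. Hence, on $[t_0,T_0]$,

$$e^{\sigma t}|X(t)|\le e^{\sigma t_0}(ge^{\sigma h})^{k_*}x\le C\psi(x)\le C\psi(r).$$

Let $\bar\mu=\max\{\mu_{k_*-1},\mu_{k_*}\}$. In both cases of (9), the vanishing one of the last two samples has zoom $\bar\mu$, and the other has zoom $\bar\mu/G$. Between these two times $|X|$ changes by a factor of at most $g$. Thus (7) gives

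$$\frac{\hat M\bar\mu}{gG}\le|X(T_0)|\le g\Delta\bar\mu=R_0 .$$

So $R_0\le C|X(T_0)|$, and (20) follows. ∎

**Lemma 2.** *Let $T_0<\infty$. Under (12),*

$$X(\tau_{j,i})=R_j\Phi_i^{-1}(Y_j-v_i),\qquad 1\le i\le N.\tag{21}$$

*If the sampling rule satisfies (15), then for all $j\ge0$*

$$|X(t)|+|U(t-D)|\le CR_j,\qquad t\in(T_j,T_{j+1}].\tag{22}$$

*Proof.* No input reaches the plant on $(T_j,\tau_{j,0}]$, so $X(\tau_{j,0})=\Phi_0^{-1}(R_jY_j-c_{j,0})$. All $c_{j,i}$ lie in the invariant subspace $E$. By (5) and (12),

$$X(\tau_{j,i})=e^{A\theta}X(\tau_{j,i-1})+\Phi_i^{-1}(c_{j,i-1}-c_{j,i}).$$

As $e^{A\theta}\Phi_{i-1}^{-1}=\Phi_i^{-1}$, induction on $i$ gives $X(\tau_{j,i})=\Phi_i^{-1}(R_jY_j-c_{j,i})$. This is (21).

We claim that $|X(T_j)-Z_j|\le R_j$ for all $j$. For $j=0$ this is (20). If it holds for $j$, then $Y_j\in\mathcal K$. By (14), (15), and (21) with $i=N$,

$$|X(T_{j+1})-Z_{j+1}|=R_j|Y_j-\hat Y_j|\le R_{j+1},$$

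which proves the claim. Moreover, $|Z_{j+1}|\le R_j(|e^{AT}|+\Omega+|v_N|)\le CR_{j+1}$. Therefore $|X(T_j)|$ and all $|c_{j,i}|$ are at most $CR_j$. Now (12) bounds the input, and variation of constants over one cycle bounds the state. ∎

**Lemma 3.** *The self-triggered rule satisfies (15).*

*Proof.* Let $Y_j\in\mathcal K$. We show by induction that $|Y_j-z_l|\le\delta_l$. This is clear for $l=0$.

Assume it for $l-1$. Since $z_{l-1}\in\mathcal K$, the selected probe satisfies $|Y_j-v_i|\le\delta_{l-1}+\eta$. As $|\Phi_i^{\pm1}|\le a$, relations (18) and (21) give $|X(\tau_{j,i})|\le M\mu$. By P1 and (21),

$$\Big|v_i+\frac{\Phi_iy}{R_j}-Y_j\Big|=\frac{|\Phi_i(y-X(\tau_{j,i}))|}{R_j}\le\frac{a\Delta\mu}{R_j}=\delta_l .$$

Projection onto $\mathcal K$ does not increase the distance to $Y_j$, which completes the induction. Finally, by (17),

$$|Y_j-\hat Y_j|\le\delta_J+\eta\le\bar\rho^{\,J}|e^{AT}|+\frac{\eta}{1-\bar\rho}\le\Omega.\qquad∎$$

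For the lower bounds we supply a controller with samples of our own choosing, and afterwards find a quantizer that produces them. Call $w\in\mathbb R^n$ *admissible at* $x$ if one of the following holds:

- (a) $|x|\le\hat M$ and $w=0$;
- (b) $|x|>\hat M$ and $|w-x|\le\Delta$;
- (c) $|x|>M$ and every point of the segment $[x,w]$ has norm greater than $M-\Delta$.

Fix a controller and a nonzero subspace $W\subset\mathbb R^n$. Let $u_0=0$ and $X_0=\xi\in W$, and supply the *fictitious samples* $y_k=\mu_kw_k$. The vectors $w_0,\dots,w_{k-1}$ determine $t_k$, $\mu_k$, and the input before $t_k$. Hence $x_k(\xi)=X(t_k)/\mu_k$ is an injective affine function on $W$.

A finite sequence of fictitious samples is *consistent on* $\Xi\subset W$ if two conditions hold:

1. Each $w_k$ is admissible at $x_k(\xi)$ for every $\xi\in\Xi$.
2. We have $w_k=w_l$ whenever $x_k$ and $x_l$ are the same function on $W$.

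We will choose the $w_k$ successively while shrinking $\Xi$. If $x_k$ coincides with an earlier $x_l$, we always override our choice by $w_k=w_l$, which remains admissible on the smaller set. With this convention only the first condition needs checking.

**Lemma 4.** *Suppose that finitely many fictitious samples are consistent on $\Xi$. For almost every $\xi\in\Xi$, with respect to Lebesgue measure on $W$, there is a locally Lipschitz $q\in\mathcal Q$ for which the closed loop with $X_0=\xi$ and $u_0=0$ produces these samples.*

*Proof.* Two different affine functions agree only on a null set. So, for almost every $\xi$, the equality $x_k(\xi)=x_l(\xi)$ implies $w_k=w_l$. Fix such a $\xi$, write $x_k$ for $x_k(\xi)$, and discard repetitions. It suffices to find $q$ with $q(x_k)=w_k$ for all $k$, since the closed loop then reproduces the samples one after another.

The map $q_0(x)=x-\pi_{\hat M\mathbb B}(x)$ is Lipschitz, vanishes on $\hat M\mathbb B$, and satisfies $|q_0(x)-x|\le\Delta$. It has the required value at points of type (a). Around the other points $x_k$ take disjoint closed balls of a small radius $s$ that do not meet $\hat M\mathbb B$. Let $q=q_0$ outside these balls. On the ball around $x_k$ put $\chi=1-|x-x_k|/s$ and

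$$q(x)=x+(1-2\chi)_+\big(q_0(x)-x\big)+(2\chi-1)_+(w_k-x_k).$$

Then $q$ is locally Lipschitz, satisfies P3, and has $q(x_k)=w_k$.

The two coefficients lie in $[0,1]$, and at most one of them is nonzero. So $|q(x)-x|\le\Delta$, which implies P1 and P2 at $x$, except possibly when $x_k$ is of type (c) and $\chi>1/2$. In that case $q(x)$ is within $s$ of the segment $[x_k,w_k]$. For small $s$ we then have $|x|>M$ and $|q(x)|>M-\Delta$. Thus $q\in\mathcal Q$. ∎

**Lemma 5.** *Let $M\ge3\Delta$ and $0<\rho'<\rho$. Every closed segment $S\subset\mathbb R^n$ of length $\ell>0$ contains a closed segment $S'$ of length $\rho'\ell$ such that one vector $w$ is admissible at all points of $S'$.*

*Proof.* Suppose first that $\ell\le2M$. The ball $\hat M\mathbb B$ divides $S$ into at most three intervals, each inside or outside the ball. One has length at least $\ell/3>\rho'\ell$, and we choose $S'$ in it. If $S'$ is inside the ball, take $w=0$. Otherwise take the midpoint of $S'$, which satisfies (b) because $\rho'\ell/2<\Delta$.

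Suppose now that $\ell>2M$. Orient the unit direction $\nu$ of $S$ so that $\max_{x\in S}\langle x,\nu\rangle\ge\ell/2$. Let $S'=\{x_*+s\nu:0\le s\le\rho'\ell\}$ be the end piece of $S$ that contains the maximizer. Then

$$\langle x_*,\nu\rangle\ge(\tfrac12-\rho')\ell>M-2\Delta\ge\hat M .$$

Take $w=x_*+\Delta\nu$, and let $x=x_*+s\nu\in S'$. If $s\le2\Delta$, then (b) holds. If $s>2\Delta$, then $\langle x,\nu\rangle>M$ and $\langle w,\nu\rangle>M-\Delta$, so (c) holds. ∎

*Proof of Theorem 1.* (i) The samples of the first phase are $h$ apart, and each cycle contains $J\le fT$ samples. So at most $ft+J+1$ samples are taken in $[0,t]$.

On a bounded interval, $q$ is evaluated finitely many times, and $U$ is a step function determined by earlier samples. Variation of constants from one sample to the next therefore gives a unique solution for all $t\ge0$.

Lemmas 2 and 3 give (22). By (20), $R_j\le C\psi(r)e^{-\sigma t}$ for $t\in(T_j,T_{j+1}]$. Also, $U(t-D)$ equals $u_0(t)$ on $[0,D]$ and vanishes for $D<t\le T_0$. Together with Lemma 1 this yields

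$$|X(t)|+|U(t-D)|\le C\psi(r)e^{-\sigma t},\qquad t\ge0.$$

Since $\|u(t)\|_\infty=\sup_{t\le s\le t+D}|U(s-D)|$, estimate (19) follows.

(ii) Fix a controller of rate $f$, and choose $\rho'<\rho$ with $f\ln(1/\rho')<\alpha+\sigma$. There are a unit vector $\xi_*$ and $c>0$ with $|e^{At}\xi_*|\ge ce^{\alpha t}$ for $t\ge0$. One may take an eigenvector, or a vector in the real invariant plane of a complex eigenvector, for an eigenvalue of real part $\alpha$.

Let $W=\mathbb R\xi_*$, and start from $\Xi=[-\xi_*,\xi_*]$. At the $k$-th sample, apply Lemma 5 to $S=x_k(\Xi)$, set $w_k=w$, and replace $\Xi$ by $x_k^{-1}(S')$. The samples in $[0,t]$ are then consistent on a segment $\Xi$ of length at least $2(\rho')^{ft+b}$.

By Lemma 4, almost every $\xi\in\Xi$ produces these samples with some locally Lipschitz $q\in\mathcal Q$. All these solutions have the same input on $[0,t]$. Their values $X(t)$ therefore fill almost all of a translate of $e^{At}\Xi$. Hence the supremum in (8) is at least

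$$c\,(\rho')^{ft+b}e^{(\alpha+\sigma)t},$$

which tends to infinity with $t$. ∎

## 4 Extension to Periodic Sampling

When samples are tied to a clock, only one probe point can be offered per tick, and it must be chosen $D$ time units ahead. The sampling rate then has to grow with the delay. Let $s_1(t)\ge\dots\ge s_d(t)$ be the singular values of the restriction of $e^{Ft}$ to $E$, and define

$$\Pi=\prod_{i=1}^d\max\Big\{1,\ \frac{\Delta}{M}\,s_i(D)\Big\},\tag{23}$$

with $\Pi=1$ if $d=0$. We will use the standard inequality $s_i(t+t')\le e^{|F||t'|}s_i(t)$.

**Theorem 2.** *Let $(A+\sigma I,B)$ be stabilizable, $D>0$, and $0<\hat M\le\Delta<M$.*

*(i) There is $C_1$, independent of $D$, with the following property. For every $f\ge C_1\Pi$ and $\varepsilon\in(0,1)$, some periodic controller of rate $f$ gives all conclusions of Theorem 1(i), with a zoom that is constant in each cycle. If $M\ge3\Delta$, then $C_1$ depends only on $A$ and $\sigma$.*

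*(ii) Suppose that $2\hat M\le\Delta$ and that no eigenvalue of $A$ has real part $-\sigma$. There is $c_1>0$, depending only on $A$ and $\sigma$, such that every periodic controller of rate $f$ satisfying (8) has $1+f\ge c_1\Pi$.*

Let $f_{\rm per}$ be the infimum of the rates of periodic controllers satisfying (8). If $M\ge3\Delta$ and the hypotheses of (ii) hold, then

$$c_1\Pi\le1+f_{\rm per}\le(1+C_1)\Pi,\tag{24}$$

uniformly in the delay and the quantizer parameters. Under the same hypotheses all $s_i(D)$ tend to infinity with $D$, and their product is a determinant. So, for fixed $\Delta/M$ and large $D$,

$$\Pi=\Big(\frac\Delta M\Big)^{d}\exp\Big(D\sum_{i=1}^n(\operatorname{Re}\lambda_i(A)+\sigma)_+\Big).\tag{25}$$

The sum in (25) is the quantity that gives the minimum data rate for $A+\sigma I$ with a freely designed encoder [8,20]. Here it appears in the exponent.

Each part of the theorem rests on one lemma.

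**Lemma 6.** *There is $C_1$, with the dependence stated in Theorem 2(i), such that for $f\ge C_1\Pi$ one can choose $T$, $\theta$, the probe points, and a sampling rule satisfying (15). The rule samples only at multiples of $h$ and uses one zoom value per cycle.*

*Proof.* Put $a=e^{|A|}$, $M_*=\max\{M-2\Delta,\hat M\}$, and $\rho_*=\Delta/M_*$. By P1 and P3,

$$|x|\le M_*\ \Rightarrow\ |q(x)|\le M-\Delta.\tag{26}$$

By (4), there is $T_*\ge1$ such that $|e^{Ft}(I-P)|\le(4a^2\max\{1,\rho_*\})^{-1}$ for $t\ge T_*$. Assume $f\ge1$. Let $\theta=h$, let $T$ be a multiple of $h$ in $[D+T_*,D+T_*+1]$, and put $\eta=\Omega/(2a^2\rho_*)$. Then

$$|Y-PY|\le\min\{\eta/2,\Omega/2\},\qquad Y\in\mathcal K.\tag{27}$$

The set $P\mathcal K=\Omega e^{FT}P\mathbb B$ lies in a rectangular box in $E$ with sides $2\Omega|P|s_i(T)$. Cover this box by a grid of cubes of side $\eta/\sqrt d$, and let $v_1,\dots,v_N$ be their centers. If $d=0$, use the single point $0$. By (27) these points form an $\eta$-net of $\mathcal K$, and

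$$N\le\prod_{i=1}^d\big(1+4\sqrt d\,a^2|P|\,\rho_*s_i(T)\big)\le C_1\Pi .$$

Here $C_1\ge1$ depends only on $A$, $\sigma$, and upper bounds for $T_*$ and $\rho_*/\rho$. If $M\ge3\Delta$, then $\rho_*\le3\rho\le1$, so $C_1$ depends only on $A$ and $\sigma$.

For $f\ge C_1\Pi$ we have $f\ge1$ and $N\theta\le1$. Hence $T\ge D+N\theta$ and $|\Phi_i^{\pm1}|\le a$. All $\tau_{j,i}$ are multiples of $h$.

Sample at each of $\tau_{j,1},\dots,\tau_{j,N}$ with $\mu=\Omega R_j/(2a\Delta)$. Let $i$ be the first index whose sample $y$ satisfies $|y|\le(M-\Delta)\mu$, and set

$$\hat Y_j=\pi_E\big(v_i+\Phi_iy/R_j\big).$$

Set $\hat Y_j=0$ if there is no such index.

Let $Y_j\in\mathcal K$. Some probe is within $\eta$ of $Y_j$, and at its time (21) gives $|X|\le aR_j\eta=M_*\mu$. By (26) the required index exists. For that index, (7) and (21) give

$$|v_i+\Phi_iy/R_j-Y_j|\le a\Delta\mu/R_j=\Omega/2.$$

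Using (27), we obtain $|Y_j-\hat Y_j|\le|Y_j-\pi_EY_j|+\Omega/2\le\Omega$. ∎

For the converse we hide the state in a cube that is small compared with its distance from every probe. The cubes come from a Whitney decomposition [19, Chapter VI]. A cube must shrink when a probe falls near it, but a moment estimate shows that delayed probes do this too rarely to offset the expansion of the flow.

**Lemma 7.** *Under the hypotheses of Theorem 2(ii), there is $c_1>0$, depending only on $A$ and $\sigma$, with the following property. Fix a periodic controller with $1+f<c_1\Pi$, and take $W=E$. For every $\bar\ell>0$ there are a time $t>0$, a cube $Q\subset E$ of side at least $\bar\ell$ with $e^{-Ft}Q\subset\mathbb B$, and fictitious samples on $[0,t)$ that are consistent on $e^{-Ft}Q$.*

*Proof.* If $d=0$, the statement is vacuous with $c_1=1$, so let $d\ge1$. In this proof $C$ depends only on $A$ and $\sigma$.

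All eigenvalues of $F|_E$ have positive real part. We can therefore fix $L>0$ such that $H=e^{FL}|_E$ satisfies

$$4d\,\big(2\sqrt d\,|H^{-1}|\big)^{1/2}\le\tfrac14.\tag{28}$$

We require $c_1\le e^{-d|F|L}$. Since $\Pi\le e^{d|F|D}$, the hypothesis $1+f<c_1\Pi$ then gives $D\ge L$ and $\rho s_1(D)>1$. Put $n_D=\lfloor D/L\rfloor\ge1$.

*Step 1: the probes.* Let $u_0=0$, $X_0=\xi\in E$, and $\zeta_j=H^j\xi$. For $t\in I_j=[(j-1)L,jL)$, $j\ge1$, variation of constants gives

$$e^{\sigma t}X(t)=e^{F(t-jL)}\big(\zeta_j-p_j(t)\big),\qquad p_j(t)=-e^{FjL}\int_0^te^{-As}BU(s-D)\,ds.\tag{29}$$

The set $S_j=\{p_j(t):t\in I_j\cap h\mathbb Z\}\subset\mathbb R^n$ has at most $fL+1$ points. Because of the delay, it is determined by the samples taken before time $(j-n_D)L$. For $j\le n_D$ we have $S_j\subset\{0\}$.

*Step 2: the cubes.* Fix an orthonormal basis of $E$, and use half-open dyadic cubes of all sizes. Let $\xi$ be uniformly distributed on a dyadic cube $Q_0\subset E\cap\mathbb B$. We construct random cubes $Q_j\ni\zeta_j$ such that the *history* $(Q_0,\dots,Q_j)$ determines the fictitious samples on $[0,jL)$.

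Given $Q_0,\dots,Q_{j-1}$, the set $S_j$ is known. Call a dyadic cube $Q$ *safe* if

$$Q\subset HQ_{j-1},\qquad \operatorname{diam}Q\le\kappa\operatorname{dist}(Q,S_j),\qquad\text{where }\kappa=\tfrac13\rho\,e^{-2|F|L}.$$

Almost surely $\zeta_j$ lies in the interior of the bounded set $HQ_{j-1}$ and outside $S_j$. So there is a largest safe cube containing $\zeta_j$, which we take as $Q_j$.

Dyadic cubes are nested or disjoint, so every point of $Q_j$ leads to the same choice. Thus there are countably many histories, and each corresponds to the event $\{\xi\in H^{-j}Q_j\}$. In particular, given the history, $\zeta_j$ is uniform on $Q_j$.

*Step 3: the samples.* Consider the sampling times $t_k\in I_j$ in order. Let $x^\circ$ be the value of $x_k$ at the initial state for which $\zeta_j$ is the center of $Q_j$. By (29) and safety,

$$|x_k(\xi)-x^\circ|\le e^{2|F|L}\kappa\,|x^\circ|=\tfrac13\rho\,|x^\circ|,\qquad\xi\in H^{-j}Q_j .$$

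This holds whatever zoom the controller has chosen.

If $|x^\circ|\le3\Delta/4$, take $w_k=0$. Then $|x_k(\xi)|\le\Delta$, so (a) or (b) holds.

Otherwise take $w_k=x^\circ$. Then $|x_k(\xi)|>\Delta/2\ge\hat M$. If $|x^\circ|\le3M$, then (b) holds. If $|x^\circ|>3M$, every point of $[x_k(\xi),w_k]$ has norm greater than $2M$, so (c) holds.

With the convention on repetitions, the samples on $[0,jL)$ are determined by the history and are consistent on $H^{-j}Q_j$.

*Step 4: a bound on the side length.* Let $\ell_j$ be the side of $Q_j$, and put $\Lambda_j=\mathbb E\,\ell_j^{-1/2}$. A dyadic cube containing $\zeta_j$ is safe if its diameter is less than both

$$\frac{\operatorname{dist}(\zeta_{j-1},\partial Q_{j-1})}{|H^{-1}|}\qquad\text{and}\qquad\frac\kappa2\operatorname{dist}(\zeta_j,S_j),$$

where the boundary is taken in $E$. The parent of $Q_j$ has diameter $2\sqrt d\,\ell_j$ and is not safe. Therefore

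$$\ell_j^{-1/2}\le\big(2\sqrt d\,|H^{-1}|\big)^{1/2}\operatorname{dist}(\zeta_{j-1},\partial Q_{j-1})^{-1/2}+C\big(\rho\operatorname{dist}(\zeta_j,S_j)\big)^{-1/2}.\tag{30}$$

For a uniform point in a cube of side $\ell$, the distance to a given face, raised to the power $-1/2$, has mean $2\ell^{-1/2}$. There are $2d$ faces. By (28), the first term on the right of (30) has mean at most $\Lambda_{j-1}/4$.

For $j\le n_D$ the second term has finite mean, because $S_j\subset\{0\}$ and $|\xi|^{-1/2}$ is integrable on $Q_0$. So $\Lambda_0,\dots,\Lambda_{n_D}$ are finite.

*Step 5: the effect of the delay.* Let $j>n_D$, and condition on $Q_0,\dots,Q_{j-n_D}$. This fixes $S_j$ and $\ell=\ell_{j-n_D}$. Moreover, $\zeta_j=H^{n_D}\zeta$ with $\zeta$ uniform on $Q_{j-n_D}$. Put $V=\rho\operatorname{dist}(\zeta_j,S_j)/\ell$.

For $p\in S_j$ and $z>0$, consider the set of $\zeta\in Q_{j-n_D}$ with $|H^{n_D}\zeta-p|\le z\ell/\rho$. Its width along the $i$-th right singular vector of $H^{n_D}$ is at most

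$$\ell\min\Big\{\sqrt d,\ \frac{2z}{\rho s_i(n_DL)}\Big\}.$$

Since $|D-n_DL|\le L$, its conditional probability is at most

$$C\prod_{i=1}^d\min\Big\{1,\frac{z}{\rho s_i(D)}\Big\}\le\frac{C\,z\max\{1,z\}^{d-1}}{\Pi}.$$

In the last step we used $\rho s_1(D)>1$ for the first factor, and bounded each other factor by $\max\{1,z\}/\max\{1,\rho s_i(D)\}$. Summing over $p\in S_j$ gives, conditionally,

$$\Pr(V\le z)\le\beta z\max\{1,z\}^{d-1},\qquad\beta=\frac{C(fL+1)}{\Pi}.$$

For small $c_1$ we have $\beta\le1$. Splitting the following integral at $z_*=\beta^{-1/d}\ge1$, we get

$$\mathbb E\,V^{-1/2}=\frac12\int_0^\infty z^{-3/2}\Pr(V\le z)\,dz\le\beta z_*^{\,d-1/2}+z_*^{-1/2}=2\beta^{1/(2d)}.$$

Taking full expectations in (30) now yields

$$\Lambda_j\le\tfrac14\Lambda_{j-1}+C\beta^{1/(2d)}\Lambda_{j-n_D},\qquad j>n_D.\tag{31}$$

Since $\beta\le Cc_1$, we can fix $c_1$ so that the last coefficient in (31) is at most $1/4$. Then $\Lambda_j\le\frac12\max\{\Lambda_{j-1},\Lambda_{j-n_D}\}$, and so $\Lambda_j\to0$.

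For each $j$, some history has $\ell_j\ge\Lambda_j^{-2}$. For large $j$, such a history proves the lemma, with $t=jL$ and $Q=Q_j$. ∎

*Proof of Theorem 2.* (i) The first phase samples at multiples of $h$. Lemmas 1 and 2 apply to any sampling rule satisfying (15). So the proof of Theorem 1(i) applies, with Lemma 6 in place of Lemma 3.

(ii) Suppose that $1+f<c_1\Pi$. Given $\bar\ell$, take $t$ and $Q$ from Lemma 7. By Lemma 4, almost every $\xi\in e^{-Ft}Q$ produces the given samples with some locally Lipschitz $q\in\mathcal Q$. These solutions share their input on $[0,t)$, so their values $e^{\sigma t}X(t)$ fill almost all of a translate of $Q$. The supremum in (8) is thus at least $\bar\ell/2$. Since $\bar\ell$ is arbitrary, (8) fails. ∎

## 5 Example

The example of [11] is the controllable pair

$$A=\begin{bmatrix}-1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$

with nominal gain $K=[\,0\ \ {-3}\,]$. Here $\alpha=1$ and $|A|=(1+\sqrt5)/2$. By (1), the hypothesis of [11, Theorem 1] requires $\Delta/M<1/300$ for $D=1$, and $\Delta/M<10^{-10}$ for $D=5$.

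With $\sigma=1/2$, Theorem 1 admits $\Delta/M=0.9$ for every delay, at an average of 15 samples per unit time, since $15\ln(10/9)>3/2$.

For $\Delta/M=1/3$ and $2\hat M\le\Delta$, both lower bounds apply, and the least sampling rates are as follows.

| Decay rate | Self-triggered threshold, every $D$ | Periodic rate as $D\to\infty$ |
|---|---|---|
| $\sigma=1/2$ | $1.5/\ln3\approx1.37$ | of order $e^{1.5D}$ |
| $\sigma=2$ | $3/\ln3\approx2.73$ | of order $e^{4D}$ |

## 6 Conclusions and Future Work

For a stabilizable linear plant, a known input delay places no restriction on the resolution of a zooming state quantizer beyond $\Delta<M$. With self-triggered sampling, the sufficient rate (16) is also independent of the delay, and it is exact for $M\ge3\Delta$. With periodic sampling, the required rate is given by (24), under the hypotheses stated there.

These results assume an exact model without disturbances. Probing uses short, large input pulses, so the constant $\gamma$ in (19) can be very large when the delay is long or the quantizer is coarse. Theorem 1 also bounds only the average sampling rate, and its samples come in bursts. It remains to determine the self-triggered threshold for $\Delta<M<3\Delta$, and to find how the rates change under disturbances or a prescribed bound on $\gamma$.
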